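\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\title{Vanishing entries of generalized iterative scaling on three-way tables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\e}{\varepsilon}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\begin{document}
\maketitle

\begin{abstract}
Generalized iterative scaling and the EM algorithm repeatedly rescale a nonnegative table, trying to give it prescribed marginals. Both converge even when the marginals cannot be attained, and some entries may tend to zero. For matrices these entries are found by a polynomial time algorithm of Aas. We show that for three-way tables with rational one-way marginals, finding them is polynomial time Turing equivalent to PosSLP, the problem of deciding the sign of an integer given by an arithmetic circuit. Hardness holds for tables of zeros and ones with all prescribed marginals equal to one. We also prove two unconditional lower bounds. A criterion for vanishing by signs of polynomials in the prescribed marginals can need exponential degree, whereas degree two suffices for matrices. There are also $n\times n\times n$ tables of zeros and ones, with no vanishing entry, on which both procedures take $2^{2^{\Omega(n)}}$ steps to bring every entry within a factor two of its limit.
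\end{abstract}

\section*{Introduction}

{\it Generalized iterative scaling} (GIS) is a procedure which rescales a nonnegative table again and again in an attempt to reach prescribed marginals \cite{DR}. It is used to fit log-linear models, and is known in tomography as SMART. Its usual companion is the {\it EM algorithm} for mixture weights \cite{CT,VSK}.

We define both for three-way tables. Let the set $I$ of {\it indices} be the disjoint union of three finite sets, the {\it axes}. A {\it cell} consists of one index from each axis. Fix a set $E$ of cells covering $I$, and positive {\it targets} $t_i$, $i\in I$. A {\it table} is a nonnegative vector $x=(x_e)_{e\in E}$, all entries outside $E$ being zero. Its {\it marginals} are $y_i=\sum_{e\ni i}x_e$. We write $y=Fx$, and denote the columns of the $0/1$ matrix $F$ by $F_e$. Starting from a table $x(0)$ which is positive on $E$, the iterates $x(k)$ are given by
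\[
x_e\leftarrow x_e\prod_{i\in e}\Big(\frac{t_i}{y_i}\Big)^{1/3}\quad\text{(GIS)},
\qquad
x_e\leftarrow x_e\cdot\frac13\sum_{i\in e}\frac{t_i}{y_i}\quad\text{(EM)}.
\]
For matrices there are two axes, and $3$ is replaced by $2$. Both sequences converge, whether or not some table on $E$ has marginals $t$ \cite{By,CT}. A cell {\it vanishes} if its entry tends to zero, and {\it survives} otherwise.

Aas \cite{Aas} gave a polynomial time algorithm for the vanishing entries of the classical iterative scaling procedure (ISP), which adjusts the rows and columns of a matrix in turn. The algorithm only compares quotients of sums of targets, and it also applies to GIS and EM on matrices (Lemma \ref{matrix}). Aas observed that the iteration is much faster once these entries are deleted, and suggested that most of the results should extend to the general setting of \cite[Theorem 5.2]{CS}. That chapter of \cite{CS} treats GIS, EM and the alternating minimization scheme behind both.

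The matrix case has since been studied further in \cite{BL,BV,HHS}. For general tables with attainable targets, the vanishing cells are found by linear programming; see \cite{FR}. Franks and Reichenbach \cite{FRe} showed that the margin and diameter bounds used in matrix scaling become exponentially worse for three-way tables. We know of no earlier result on the complexity of finding the vanishing cells of a three-way table when the targets are not attainable.

In this note we determine that complexity. The problem PosSLP \cite{ABKM} asks whether the integer computed from $1$ by a given straight-line program with operations $+,-,\times$ is positive. An oracle for it gives exactly the power of rational arithmetic and comparisons at unit cost. Comparing sums of square roots reduces to it, and no polynomial time algorithm for it is known; see \cite{BJ} for conditional evidence that there is none. We prove the following, for GIS and for EM.
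\begin{itemize}
\item Deciding whether a given cell vanishes is PosSLP-hard, even for $n\times n\times n$ tables of zeros and ones with all targets $1$ (Proposition \ref{hard}). For arbitrary rational targets it can be done in polynomial time with a PosSLP oracle (Proposition \ref{alg}). So Aas's algorithm has a polynomial time analogue for three-way tables if and only if $\mathrm{PosSLP}\in\mathrm{P}$.
\item A criterion for vanishing by signs of polynomials in the targets can need degree $2^T$ when there are $6T+2$ cells (Proposition \ref{degree}).
\item There are $n\times n\times n$ tables of zeros and ones, with targets $1$ and no vanishing cell to delete, on which the error after $k$ steps is at least $2^{-n^{O(1)}}/k$ for all $k\le 2^{2^{cn}}$, where $c>0$ is a constant (Proposition \ref{slow}).
\end{itemize}
It follows from the first result that it is PosSLP-hard, under Turing reductions, to decide whether an input letter of a channel is used by some capacity-achieving distribution, or an asset by some log-optimal portfolio.

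The lower bounds all come from one table with six cells, which squares a small disturbance of the marginals. Doing arithmetic with Taylor expansions at doubly exponentially small scales is an idea we take from Miltzow and Schmiermann \cite{MS}. Earlier PosSLP-hardness results concern, among other things, semidefinite programs \cite{TV} and recursive Markov chains \cite{EY}. Here no nonlinear constraints are available, and each stage of the computation acts back on the preceding one. The algorithm combines Newton's method and root separation, as in \cite{ABKM}, with Tardos's idea of learning one coordinate of the optimal support from each rounded problem \cite{Ta}.

\section*{An example}

Take a $2\times2\times2$ table with the cells $111$, $222$ and $122$. Let the targets on the three axes be $(r_1,r_2)$, $(5,1)$ and $(3,3)$, where $r_1+r_2=6$.

If $122$ is left out, the other two cells do not interact. After one step we have
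\[
\begin{array}{c|cc}
 & x_{111} & x_{222}\\ \hline
\text{GIS} & (15r_1)^{1/3} & (3r_2)^{1/3}\\
\text{EM} & (r_1+8)/3 & (r_2+4)/3
\end{array}
\]
and nothing changes after that. With these marginals, the factor applied to the cell $122$ would be less than $1$ exactly when $r_1/x_{111}<r_2/x_{222}$.

By Lemma \ref{test} below, this decides its fate. Under GIS the cell vanishes if $r_1/r_2<\sqrt5$ and survives if $r_1/r_2>\sqrt5$. Under EM the threshold is $2$. So the two procedures can disagree, which never happens for matrices. Note that the fate of one cell reads off a comparison between numbers computed by the rest of the table. Our task is to make the rest of the table compute something difficult.

\section*{Limit points}

Let $f(y)=\sum_i t_i\phi(y_i/t_i)$, and let $\psi$ be the inverse function of $\phi'$, where
\[
\begin{array}{c|ccc}
 & \phi(s) & \psi(w) & \gamma\\ \hline
\text{GIS} & s\log s-s+1 & \exp(w) & 1/2\\
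\text{EM} & s-1-\log s & 1/(1-w) & 1
\end{array}
\]
In both cases $\psi(w)=1+w+\gamma w^2+O(|w|^3)$ for $|w|\le 1/2$. From now on every statement refers to both procedures. A {\it minimizer} is a table minimizing $f(Fx)$.

Put $D(u\|x)=\sum_e (u_e\log(u_e/x_e)-u_e+x_e)$. We use the standard convergence theorem \cite{By,By2,CT}: the sequence $x(k)$ converges to a minimizer, and every minimizer $\hat x$ satisfies
\begin{equation}\label{fejer}
D(\hat x\|x(k))-D(\hat x\|x(k+1))\ge\tfrac13\big(f(Fx(k+1))-f(F\hat x)\big)\ge0 .
\end{equation}
The same holds for matrices.

For a table with positive marginals, the {\it potentials} are $w_i=\phi'(y_i/t_i)$. Thus $w=\nabla f(y)$ and $y_i=t_i\psi(w_i)$. Write $w(e)=\sum_{i\in e}w_i$.

\begin{lemma}\label{kkt}
All minimizers have the same marginals $y^*$, and these are positive. A table with positive marginals is a minimizer if and only if $w(e)\ge0$ for all $e\in E$, with equality when $x_e>0$. A cell survives if and only if it is positive in some minimizer.
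\end{lemma}
\begin{proof}
The first statement holds since $f$ is strictly convex, $\phi'(0+)=-\infty$ and $E$ covers $I$. The second is the first order optimality condition. The limit is a minimizer, and if $\hat x_e>0$ for a minimizer $\hat x$, then $x_e(k)\to0$ would give $D(\hat x\|x(k))\to\infty$, contradicting (\ref{fejer}).
\end{proof}

In particular, the set of vanishing cells depends only on $E$ and $t$. It is unchanged if all targets are multiplied by a common factor.

\begin{lemma}\label{test}
Let $w$ be the potentials of a minimizer, and add to $E$ a new cell $e_*$ made of existing indices. Then $e_*$ vanishes if $w(e_*)>0$ and survives if $w(e_*)<0$.
\end{lemma}
\begin{proof}
In the first case the old minimizer is still a minimizer. So all minimizers have potentials $w$, and they are zero at $e_*$. In the second case, a minimizer which is zero at $e_*$ would be a minimizer for the old problem. It would have potentials $w$, contradicting Lemma \ref{kkt}.
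\end{proof}

The next lemma is essentially known (compare \cite{BV}), and is only needed for the comparison with matrices.

\begin{lemma}\label{matrix}
For a matrix, GIS and EM have the same vanishing entries as the ISP.
\end{lemma}
\begin{proof}
Let $B$ be the limit of the row-adjusted ISP iterates. By \cite{Aas}, $B$ is block diagonal, with row sums $t_i$, and with column sums $\lambda_kt_j$ in its $k$th block. If a cell of $E$ has its row in block $k$ and its column in block $l$, then $\lambda_k\le\lambda_l$, as otherwise the entry would grow without bound. The support of $B$ contains that of every matrix on $E$ with the same marginals \cite[Theorem 6]{BL}.

Define $\omega_k$ by $\psi(-\omega_k)=\lambda_k\psi(\omega_k)$; it is a decreasing function of $\lambda_k$. Multiply block $k$ of $B$ by $\psi(\omega_k)$. The resulting matrix $X$ has $w(e)=\omega_k-\omega_l\ge0$ for a cell as above, so it is a minimizer. If $X'$ is another one and $\delta>0$ is small, then $B+\delta(X'-X)$ is nonnegative and has the marginals of $B$. Hence the support of $X'$ lies in that of $B$.
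\end{proof}

\begin{lemma}\label{blow}
Suppose the targets are integers with sum $n$ on each axis. Replace each index $i$ by $t_i$ copies with target $1$, and each cell by the block of all triples of copies of its indices. Start from the $n\times n\times n$ table with ones in these blocks. Then the iterates are constant on each block, and the block sums are the iterates of the original problem started from $x_e(0)=\prod_{i\in e}t_i$.
\end{lemma}
\begin{proof}
If a table is constant on blocks, each copy of $i$ has marginal $y_i/t_i$, where $y$ is computed from the block sums. So all entries of a block are multiplied by the factor of the original cell.
\end{proof}

\section*{The first link}

Consider a graph without isolated vertices, with positive edge weights $a_{uv}$, a proper colouring by three colours, and a root $o$. Let $0<\e\le1/4$. We make a three-way problem whose axes are the colours. Each vertex is an index. Each edge $uv$ gives a cell, consisting of $u$, $v$ and a {\it private} index of the third colour, which lies in no other cell and has target $a_{uv}$. With $d_v=\sum_ua_{uv}$, the vertex targets are $t_v=d_v$ for $v\ne o$, and $t_o=(1+\e)d_o$.

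For $\e=0$ the weights would form a table with the right marginals. We want to follow the disturbance at the root through the graph. Put
\begin{equation}\label{flow}
h(s,s')=\psi(s)-\psi(-s-s')=2s+s'-\gamma(2ss'+s'^2)+O(|s|^3+|s'|^3).
\end{equation}

\begin{lemma}\label{graph}
The minimizer is $x_{uv}=a_{uv}\psi(-w_u-w_v)$. Its potentials satisfy $|w_v|\le\e$ at all vertices, and $w_o\ne0$. For $v\ne o$,
\begin{equation}\label{vertex}
\sum_{u\sim v}a_{uv}h(w_v,w_u)=0
\qquad\text{and}\qquad
|w_v|\le\tfrac12\max_{u\sim v}|w_u| .
\end{equation}
\end{lemma}
\begin{proof}
Given numbers $w_u\in[-\e,\e]$ at the vertices, consider for each $v$ the strictly increasing function
\[
s\mapsto t_v\psi(s)-\sum_{u\sim v}a_{uv}\psi(-w_u-s)
\]
on $[-\e,\e]$. If $v\ne o$ and $M=\max_{u\sim v}|w_u|$, it is nonnegative at $M/2$ and nonpositive at $-M/2$. If $v=o$, it is positive at $\e$, and nonpositive at $-\e$ since $(1+\e)\psi(-\e)\le1$. Taking the zeros defines a continuous map of a cube to itself, which has a fixed point $w$.

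The table $x_{uv}=a_{uv}\psi(-w_u-w_v)$ then has potential $w_v$ at $v$, and $-w_u-w_v$ at the private index of $uv$. By Lemma \ref{kkt} it is a minimizer, and it is the only one since the marginals at the private indices determine a table. We have also obtained (\ref{vertex}). If $w_o=0$, the inequality in (\ref{vertex}) gives $w=0$, which fails the equation at the root.
\end{proof}

We call $a_{uv}h(w_v,w_u)$ the {\it contribution} of the edge $uv$ at $v$. A {\it link} of sign $\sigma=\pm1$ from a vertex $p$ to a vertex $q$ consists of three new vertices $\ell,m,r$, none of them the root, and two triangles:
\[
\begin{array}{c|cccccc}
\text{edge} & pm & p\ell & \ell m & mq & mr & rq\\ \hline
\text{weight} & 8 & 32 & 32 & 8-7\sigma & 32+8\sigma & 32+8\sigma
\end{array}
\]
The new vertices lie on no other edges. We give $p,q$ colour $1$, $m$ colour $2$ and $\ell,r$ colour $3$. The weights make the direct influence of $p$ on $m$ cancel, to first order, its influence through $\ell$. In the next lemma we write $p$ for $w_p$, and so on.

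\begin{lemma}\label{link}
Let $\Delta=|p|^3+|pq|+q^2$. The edges of a link contribute $72p+O(p^2+q^2)$ at $p$, and
\[
\tfrac{1143}{16}\,q-\tfrac38\gamma\sigma p^2+O(\Delta)
\]
at $q$. The implied constants are absolute.
\end{lemma}
\begin{proof}
By (\ref{vertex}), $|\ell|,|m|,|r|\le\max(|p|,|q|)$ and $|r|\le\max(|m|,|q|)$. The equations at $\ell$ and $r$ give
\[
4\ell=-p-m+O(p^2+q^2),\qquad 4r=-m-q+O(m^2+q^2).
\]
So, up to $O(p^2+q^2)$, the first triangle contributes $8(2p+m)+32(2p+\ell)=72p$ at $p$, and by symmetry $72m$ at $m$. Up to $O(m^2+q^2)$, the second triangle contributes
\[
(8-7\sigma)(2q+m)+(32+8\sigma)(2q+r)=72q-9\sigma m
\]
at $q$, and by symmetry $72m-9\sigma q$ at $m$. The equation at $m$ now shows that $m=O(|q|+p^2)$, and hence $\ell=-p/4+O(|q|+p^2)$.

It follows that $m^2$, $mp$, $m\ell$ and all cubic terms are $O(\Delta)$, while $\ell p=-p^2/4+O(\Delta)$ and $\ell^2=p^2/16+O(\Delta)$. We use (\ref{flow}) again, keeping the quadratic terms. The equation at $\ell$ becomes $4\ell=-p-m+\gamma p^2/2+O(\Delta)$. Up to $O(\Delta)$, the first triangle contributes
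\[
8(2m+p-\gamma p^2)+32(2m+\ell-\gamma p^2/16)=72m-6\gamma p^2
\]
at $m$. Thus $144m=6\gamma p^2+9\sigma q+O(\Delta)$. Substitute this in $72q-9\sigma m$.
\end{proof}

\section*{The lower bounds}

Let $S_1,\dots,S_T$ be $W\times W$ matrices with entries $\pm1$. Take {\it layers} $0,\dots,T$ of $W$ vertices each, with the root in layer $0$. Join each $p$ in layer $j-1$ to each $q$ in layer $j$ by a link of sign $(S_j)_{qp}$.

Let $z^j$ be the vector of potentials in layer $j$, and $\rho_j=\|z^j\|_\infty$. Define $Q_j(z)=W^{-1}S_jz^2$, where the square is taken coordinatewise. Note that $\|Q_j(z)\|_\infty\le\|z\|_\infty^2$. Put $\kappa=6\gamma/2295$, $\kappa_j=\kappa$ for $j<T$, and $\kappa_T=6\gamma/1143$.

\begin{lemma}\label{layers}
There are absolute constants $C,\e_0>0$ such that for $\e\le\e_0$ and $1\le j\le T$,
\[
\rho_j\le\rho_{j-1}^2\qquad\text{and}\qquad
\|z^j-\kappa_jQ_j(z^{j-1})\|_\infty\le C\rho_{j-1}^3 .
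\]
Moreover $0<\rho_0\le\e$.
\end{lemma}
\begin{proof}
A vertex in layer $j$ has $W$ incoming links, and $W$ outgoing links unless $j=T$. Add their contributions and divide by the coefficient of its potential. With $\rho_{T+1}=0$ and an absolute constant $C'$, this gives
\[
\|z^j-\kappa_jQ_j(z^{j-1})\|_\infty\le C'(\rho_{j-1}^3+\rho_{j-1}\rho_j+\rho_j^2+\rho_{j+1}^2).
\]
Let $C'\e\le1/8$, and use downward induction on $j$. We know that $\rho_{j+1}\le\rho_j$, that all $\rho$'s are at most $\e$, and that $\kappa_j<1/4$. So $\rho_j\le\frac38\rho_{j-1}^2+\frac38\rho_j$, and hence $\rho_j\le\rho_{j-1}^2$. The second inequality follows with $C=4C'$. The last statement comes from Lemma \ref{graph}.
\end{proof}

A straight-line program is a sequence $g_0=1,g_1,\dots,g_{K-1}$ in which each later term is specified as the sum, difference or product of two earlier ones. On replacing the output $g$ by $2g-1$, we may assume that $g_{K-1}\ne0$.

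\begin{lemma}\label{slp}
Let $W=16K^2$. In polynomial time one can find $W\times W$ matrices $M_1,\dots,M_K$ with entries $\pm1$, and a coordinate $q$, with the following property. If $v^0=\one$ and $v^k=W^{-1}M_k(v^{k-1})^2$, then $v^K_q$ has the sign of $g_{K-1}$, and $|v^K_q|\ge W^{-2^K}$.
\end{lemma}
\begin{proof}
Let $u^k=(g_0,\dots,g_k,0,\dots,0)\in\mathbb Z^K$. For $u\in\mathbb Z^K$, let $\Lambda(u)\in\mathbb Z^W$ list the numbers $u_a+u_b$ and $u_a-u_b$ for all ordered pairs $(a,b)$, each in four pairs of copies. The entries of $\Lambda(u^0)$ lie in $\{0,\pm1,2\}$, so we can choose $M_1$ with $M_1\one=2\Lambda(u^0)$.

Since $g_0=1$, every coordinate of $u^k$ is a signed sum of at most two products $u_au_b$, where $u=u^{k-1}$. So every coordinate of $\Lambda(u^k)$ is a signed sum of at most four. Use $8u_au_b=2(u_a+u_b)^2-2(u_a-u_b)^2$, with separate pairs of copies for each product, and give the signs $+,-$ to each unused pair. This defines $M_{k+1}$, from the program alone, with $M_{k+1}\Lambda(u^{k-1})^2=8\Lambda(u^k)$.

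Thus $v^K$ is a positive multiple of $\Lambda(u^{K-1})$. Let $q$ be a position of $u_{K-1}+u_{K-1}$. The lower bound holds since $W^{2^k-1}v^k$ is an integer vector.
\end{proof}

Given a vertex $q$ in the last layer, we read its potential by adding a {\it probe}. This consists of three new indices $i_1,i_2,i_3$ with targets $1$, one on each axis, and the two cells
\[
e_0=\{i_1,i_2,i_3\},\qquad e_*=\{q,i_2,i_3\}.
\]
Before $e_*$ is added, the new indices have potential zero. So by Lemma \ref{test}, $e_*$ vanishes if $z^T_q>0$ and survives if $z^T_q<0$.

Suppose that $1/\e$ is an integer. Add one more cell on three new indices, with targets $1$, $1+\e d_o$, $1+\e d_o$. Now the targets have the same sum on each axis. Multiply them by $1/\e$ and apply Lemma \ref{blow}. We call the result the {\it $0/1$ form} of the problem.

\begin{proposition}\label{hard}
PosSLP has a polynomial time many-one reduction to the problem of deciding whether a given cell vanishes in an $n\times n\times n$ table of zeros and ones with all targets $1$.
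\end{proposition}
\begin{proof}
Use Lemma \ref{slp}, and put $P=K+2$ and $T=P+K$. Let $S_1,\dots,S_P$ have all entries $+1$, and let $S_{P+k}=M_k$. The first $P$ layers serve to make the signal so small that the later errors are harmless. Fix an integer $c_0\ge\max(4,1/\e_0,8C/\kappa)$, and let $\e=1/(c_0W)$. The $0/1$ form has polynomial size, so it is enough to show that $z^T_q$ has the sign of $v^K_q$.

For $j\le P$, the vector $\kappa Q_j(z^{j-1})$ is $\one$ times a number between $\kappa\rho_{j-1}^2/W$ and $\rho_{j-1}^2$. Since $C\e<\kappa/W$, Lemma \ref{layers} shows inductively that $\rho_j>0$ for $j\le P$. Let $\lambda_0>0$ be this number for $j=P$, and define
\[
\lambda_k=\kappa_{P+k}\lambda_{k-1}^2,\qquad
\delta_k=\|z^{P+k}/\lambda_k-v^k\|_\infty,\qquad
\delta=\rho_{P-1}/\e .
\]
Then $\lambda_k\le\rho_{P-1}$ and $\delta_0\le CW\rho_{P-1}/\kappa\le\delta$. As $\rho_{P-1}\le\e^{2^{K+1}}$, we have
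\[
4^K\delta\le\e^{2^{K+1}-1-K}\le\e^{2^K}<W^{-2^K}.
\]
Since $\|v^{k-1}\|_\infty\le1$, Lemma \ref{layers} gives
\[
\delta_k\le3\delta_{k-1}+\frac{C(2\lambda_{k-1})^3}{\kappa\lambda_{k-1}^2}\le3\delta_{k-1}+\delta
\]
whenever $\delta_{k-1}\le1$. By induction $\delta_k\le4^k\delta$ for $k\le K$. Hence $\delta_K<|v^K_q|$.
\end{proof}

For the next two results we use the {\it chain} of length $T$: take $W=1$, all signs $-1$, and a probe at the last vertex. For $\e\le1/c_0$, Lemma \ref{layers} gives
\begin{equation}\label{chain}
-\e^{2^T}\le z^T<0 .
\end{equation}

For a matrix, Aas's algorithm shows that the vanishing entries are determined by the signs of finitely many quadratic polynomials in the targets, one for each comparison of two quotients.

\begin{proposition}\label{degree}
For each $T\ge1$ there is a set $E$ of $6T+2$ cells and a cell $e_*\in E$ with the following property. If the signs of finitely many real polynomials in the targets determine, for all positive targets, whether $e_*$ vanishes, then one of them has degree at least $2^T$.
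\end{proposition}
\begin{proof}
Take the chain, and change the target of $i_1$ to $1+\delta$. The targets are affine functions of $(\e,\delta)$. Before $e_*$ is added, the potentials of $i_1,i_2,i_3$ are $-2\omega,\omega,\omega$, where
\[
\delta=\psi(\omega)/\psi(-2\omega)-1=3\omega+O(\omega^2)
\]
is strictly increasing in $\omega$. So $w(e_*)=z^T+2\omega$. By Lemma \ref{test} and (\ref{chain}), the fate of $e_*$ changes as $\delta$ crosses a value $\delta(\e)$ with $0<\delta(\e)=O(\e^{2^T})$.

Restrict the polynomials to the $(\e,\delta)$-plane, and discard those which become identically zero. One of the others, $\Pi$, must be zero at $(\e,\delta(\e))$ for a sequence $\e\to0$. After dividing by a power of $\delta$, we may assume that $\Pi(\e,0)$ is a nonzero polynomial. Along the sequence it is $O(\delta(\e))=O(\e^{2^T})$. So it is divisible by $\e^{2^T}$.
\end{proof}

\begin{proposition}\label{slow}
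There are constants $c,c'>0$ such that for all large $n$ there is an $n\times n\times n$ table of zeros and ones, with targets $1$, in which no cell vanishes and some cell $e$ satisfies
\[
x_e(k)\ge 2^{-n^{c'}}/k>2\lim_{j\to\infty}x_e(j)\qquad\text{for }1\le k\le2^{2^{cn}} .
\]
\end{proposition}
\begin{proof}
Take the $0/1$ form of the chain with $\e=1/c_0$. It has order $O(T)$, and can be padded to any larger order with disjoint cells. By Lemma \ref{blow} it is enough to study the chain with its balancing cell, started from a table whose entries lie between positive constants. Norms are now Euclidean, and $\poly$ stands for any bound of the form $T^{O(1)}$.

Every cell except $e_*$ has a private index, and $x_{e_*}=y_{i_2}-y_{i_1}$. Hence $\|x-x'\|=O(\|Fx-Fx'\|)$, and there is a unique minimizer $x^*$. Also, on vectors with coordinates $O(T)$ the Hessian of $f$ is at least $1/\poly$. We proceed in three steps.
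\begin{itemize}
\item No cell vanishes, and $\xi^*:=x^*_{e_*}\le\poly\cdot2^{-2^T}$.

Let $\bar x$ be the minimizer without $e_*$, extended by zero, with marginals $\bar y$ and potentials $\bar w$. Its other entries lie between positive constants. Since $f(y^*)\le f(\bar y)=O(T)$ and $\phi(s)\ge s/2-1$, the coordinates of $y^*$ are $O(T)$. By Lemma \ref{kkt},
\[
\frac{\|x^*-\bar x\|^2}{\poly}\le(w^*-\bar w)\cdot(y^*-\bar y)
=\sum_e(w^*(e)-\bar w(e))(x^*_e-\bar x_e)\le|z^T|\,\xi^* .
\]
As $\xi^*\le\|x^*-\bar x\|$, (\ref{chain}) gives $\|x^*-\bar x\|\le\poly\cdot2^{-2^T}$. So for large $T$ the entries $x^*_e$, $e\ne e_*$, lie between positive constants. The cell $e_*$ survives since $z^T<0$. In particular $w^*(e)=0$ for all $e$.

\item Let $G=\frac13F^{\top}\nabla^2f(y^*)F$. Then, with logarithms taken entrywise,
\begin{equation}\label{lin}
\log x(k+1)-\log x(k)=-G(x(k)-x^*)+r(k),\qquad\sum_k\|r(k)\|\le\poly .
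\end{equation}

By (\ref{fejer}), $D(x^*\|x(k))=O(T)$. So $x_e(k)=O(T)$ for all $e$, and $|\log x_e(k)|=O(T)$ for $e\ne e_*$. Each index lies in a cell other than $e_*$, so the logarithms of the marginals are $O(T)$. Hence $\|r(k)\|\le\poly$.

The $e$-coordinate of the left side of (\ref{lin}) is $-w(e)/3$ for GIS and $\log(1-w(e)/3)$ for EM, with $w$ evaluated at $x(k)$. By Taylor's theorem, $\|r(k)\|\le\poly\cdot\|x(k)-x^*\|^2$ when $\|x(k)-x^*\|$ is below a small constant. Otherwise the same bound follows from the previous paragraph. Finally, summing (\ref{fejer}) and using the bound on the Hessian gives $\sum_k\|x(k)-x^*\|^2\le\poly$.

\item The entry $\xi_k=x_{e_*}(k)$ is at least $2^{-\poly}/k$ for $1\le k\le2^{2^{T-1}}$.

The eigenvalues of $G$ lie between $1/\poly$ and $\poly$, and so does the diagonal entry $\beta$ of $G^{-1}$ at $e_*$. Apply row $e_*$ of $G^{-1}$ to (\ref{lin}) and sum. Since the logarithms of the other entries are $O(T)$,
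\[
\Big|\beta\log\xi_k+\sum_{j<k}(\xi_j-\xi^*)\Big|\le\poly .
\]
In our range $k\xi^*\le1$. So $Z_k=\exp(\sum_{j<k}\xi_j/\beta)$ satisfies $2^{-\poly}\le\xi_kZ_k\le2^{\poly}$. Therefore
\[
Z_{k+1}-Z_k\le Z_k(\xi_k/\beta)\exp(\xi_k/\beta)\le2^{\poly}.
\]
This gives $Z_k\le2^{\poly}k$, and the claim follows.
\end{itemize}
For large $T$ the last bound exceeds $2\xi^*$ throughout its range.
\end{proof}

\section*{The algorithm}

We now show that Proposition \ref{hard} is sharp. Let the targets be rational, and let $N$ be the bit size of $E$ and $t$. Norms are Euclidean. Let $\K$ be the cone generated by the columns of $F$. By Lemma \ref{kkt}, the set $E^*$ of surviving cells consists of those whose columns lie in the smallest face of $\K$ containing $y^*$. Let $L^*$ be the span of that face. The vector $\nabla f(y^*)$ is orthogonal to $L^*$ and has nonnegative inner product with every column.

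Fix $R=2^{N^{O(1)}}$ so large that the following hold.
\begin{itemize}
\item[(a)] $|I|,|E|\le R$, and all $t_i$ and $y^*_i$ lie in $[1/R,R]$.
\item[(b)] Every matrix of linearly independent columns of $F$ has smallest singular value at least $1/R$.
\item[(c)] Some vector $\theta$ with $\|\theta\|\le R$ has $\theta\cdot F_e=0$ for $e\in E^*$ and $\theta\cdot F_e\ge1$ for $e\notin E^*$.
\end{itemize}
The upper bound on $y^*$ comes from $f(y^*)\le f(F\one)$, and the lower bound then comes from $w(e)\ge0$. Properties (b) and (c) follow from Cramer's rule; the system in (c) is solvable because $E^*$ is given by a face.

Let $\eta=R^{-C_1}$, where the absolute constant $C_1$ is chosen last and is sufficiently large. We write $a\lesssim b$ for $a\le R^{O(1)}b$, with an absolute exponent not depending on $C_1$. On the box $[1/(2R),2R]^I$, the Hessian of $f$, its inverse and the third derivatives of $f$ are all $\lesssim1$.

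Call a subspace $L$ {\it admissible} if it is spanned by columns of $F$, lies in $L^*$, and has distance at most $R^4\eta$ from $y^*$. The algorithm has three steps. Step I finds an admissible subspace, step II enlarges it until it contains $y^*$, and step III reads off $E^*$.

In step I we use the ellipsoid method \cite{GLS} to minimize $f(Fx)$ approximately, over the tables with marginals in the box above. By strong convexity this gives, in polynomial time, a rational table $\tilde x$ whose marginals $\tilde y$ satisfy $\|\tilde y-y^*\|\le\eta$. For $e\notin E^*$ we have $\tilde x_e\le\theta\cdot(\tilde y-y^*)\le R\eta$. So the columns with $\tilde x_e>R\eta$ span an admissible subspace.

Step II uses the following consequence of \cite[Theorem 1]{JPT}. Let $\zeta\in\mathbb R^m$ be an isolated real solution of $m$ polynomial equations, and let $\Pi$ be another polynomial. If all degrees are at most $6$ and all coefficients are integers of at most $b$ bits, then either $\Pi(\zeta)=0$ or $|\Pi(\zeta)|\ge2^{-b2^{O(m)}}$.

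\begin{lemma}\label{sign}
Let $L$ be admissible. There is a point $y^L\in L$ with $\|y^L-y^*\|\lesssim\eta$ and $\nabla f(y^L)\perp L$. The sign at $y^L$ of a given rational polynomial of degree at most $6$ can be found in polynomial time with a PosSLP oracle.
\end{lemma}
\begin{proof}
Let $y^L$ minimize $f$ on the part of $L$ inside the box. For $y\in L^*$ in the box, $f(y)-f(y^*)$ agrees with $\|y-y^*\|^2$ up to a factor $R^{O(1)}$. Hence $\|y^L-y^*\|\lesssim\eta$. So $y^L$ is interior to the box, and $\nabla f(y^L)\perp L$.

Let $B$ consist of columns of $F$ forming a basis of $L$, and write $y=B\zeta$. For each of these cells $e=\{i,j,l\}$, the condition $w(e)=0$ is a cubic equation in $\zeta$: it is $y_iy_jy_l-t_it_jt_l=0$ for GIS, and $y_iy_jy_l\,w(e)=0$ for EM. At $y^L$ the Jacobian of this system is $\mathrm{diag}(y_iy_jy_l)\,B^{\top}\nabla^2f(y^L)B$, whose inverse has norm $\lesssim1$.

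So the solution is isolated. Newton's method, started from the projection of $\tilde y$ on $L$, has initial error $\lesssim\eta$, and hence error at most $2^{-2^k}$ after $k$ steps. By the separation bound, polynomially many steps determine the sign, including the case of a zero. They use only rational arithmetic and comparisons, which the oracle simulates \cite{ABKM}.
\end{proof}

\begin{lemma}\label{grow}
Given an admissible $L$, we can in polynomial time with a PosSLP oracle either conclude that $y^*\in L$, or find $e\in E^*$ with $F_e\notin L$.
\end{lemma}
\begin{proof}
Put $g=\nabla f(y^L)$, $s_e=g\cdot F_e$ and $d=y^*-y^L\in L^*$. By the mean value theorem $\nabla f(y^*)=g+Hd$, where $H$ is diagonal and $\|H-\tilde H\|\lesssim\eta$ for the rational matrix $\tilde H=\nabla^2f(\tilde y)$. Thus
\begin{equation}\label{lcp}
d^{\top}Hd=-g\cdot d,\qquad s_e+F_e^{\top}Hd\ge0\ \text{ with equality for }e\in E^* .
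\end{equation}
Let $\hat s_e=\exp(s_e)-1$ for GIS and $\hat s_e=s_e$ for EM. These are rational functions of $y^L$. After clearing denominators, Lemma \ref{sign} gives the sign of $\hat s_e+\lambda\hat s_{e'}$ for any rational $\lambda$.

If all $\hat s_e\ge0$, then $g\cdot d=g\cdot y^*\ge0$. So $d=0$ by (\ref{lcp}), and $y^*\in L$. Otherwise let $\nu=\max_e(-\hat s_e)>0$. This number may be doubly exponentially small, so we rescale by it.
\begin{itemize}
\item The vector $v=d/\nu$ satisfies $1\lesssim\|v\|\lesssim1$.

Since $\hat s_e\ge s_e$, (\ref{lcp}) gives $\nu\lesssim\|d\|\lesssim\eta$. In particular all $s_e\ge-2\nu$. We have $d\in\K+L$. By Carath\'eodory's theorem and (b), $d$ is a combination of columns with coefficients $\lesssim\|d\|$, which are nonnegative for columns outside $L$. So $d^{\top}Hd=-g\cdot d\lesssim\nu\|d\|$.

\item We can compute $\tilde v=u+\sum_{F_e\notin L}\mu_eF_e$, with $u\in L$ and $\mu\ge0$, such that $\|\tilde v-v\|\lesssim\eta$.

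By (\ref{lcp}) and the previous step, there is an absolute constant $c_1$ such that $E'=\{e:\hat s_e\le R^{c_1}\nu\}$ contains $E^*$. Let $\K'$ be the sum of $L$ and the cone generated by the columns in $E'$. Let $g'$ be the orthogonal projection of $g/\nu$ on the span of $\K'$. Then $v\in\K'$, and by (\ref{lcp}) it minimizes $g'\cdot v+\frac12v^{\top}Hv$ there.

For $e\in E'$, the number $g'\cdot F_e=s_e/\nu$ has size $\lesssim1$ and differs from $\hat s_e/\nu$ by $\lesssim\eta$. So $\|g'\|\lesssim1$. By bisection and (b) we find a rational vector $\tilde g$ of polynomial bit size with $\|\tilde g-g'\|\lesssim\eta$. Let $\tilde v$ minimize $\tilde g\cdot\tilde v+\frac12\tilde v^{\top}\tilde H\tilde v$ on $\K'$. This is a rational convex quadratic program, which can be solved exactly in polynomial time \cite{KTK}. Adding the optimality conditions of the two programs gives
\[
(\tilde v-v)^{\top}\tilde H(\tilde v-v)\le\big(g'-\tilde g+(H-\tilde H)v\big)\cdot(\tilde v-v),
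\]
and hence $\|\tilde v-v\|\lesssim\eta$.

\item A cell with the largest $\mu_e$ lies in $E^*$.

We have $-g'\cdot v=v^{\top}Hv\gtrsim1$. So $2\sum_e\mu_e\ge-g'\cdot\tilde v\gtrsim1$, and the largest $\mu_e$ is $\gtrsim1$. But for $e\notin E^*$, (c) gives $\mu_e\le\theta\cdot\tilde v=\theta\cdot(\tilde v-v)\lesssim\eta$. For $C_1$ large the second bound is below the first.\qedhere
\end{itemize}
\end{proof}

\begin{proposition}\label{alg}
The vanishing cells of a three-way table with rational targets can be found in polynomial time with a PosSLP oracle.
\end{proposition}
\begin{proof}
In step II we apply Lemma \ref{grow} repeatedly, adding each new column to $L$. This keeps $L$ admissible, so after at most $|I|$ additions we have $y^*\in L$.

Let $y^\circ$ be the sum of the columns lying in $L$, and let $\Phi$ be the smallest face of $\K$ containing $y^\circ$. It lies in the smallest face containing $y^*$, since $L\subseteq L^*$. Conversely, the span of $\Phi$ contains $L$, so $y^*\in\K\cap\mathrm{span}\,\Phi=\Phi$. The two faces are therefore equal. Thus $e$ survives if and only if $x_e>0$ for some $x\ge0$ with $Fx=y^\circ$. Step III decides this by linear programming.
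\end{proof}

The consequences mentioned in the introduction come from taking all targets equal to $1$. Consider the channel with inputs $E$ and outputs $I$, which sends a cell to a uniformly random one of its three indices. An input distribution $\pi$ has mutual information $\mathcal H-\log3$, where $\mathcal H$ is the entropy of $F\pi/3$. For GIS we have $\min_{\lambda>0}f(\lambda F\pi)=|I|-\exp\mathcal H$. So the normalized minimizers are the capacity-achieving distributions.

For EM the normalized minimizers maximize $\sum_i\log(F\pi)_i$. They are the log-optimal portfolios when the outcomes $i$ are equally likely, and asset $e$ pays $1$ if $i\in e$ and nothing otherwise. For these channels and these markets, deciding whether some optimum uses a given $e$ is therefore polynomial time Turing equivalent to PosSLP.

\section*{Future work}

Two cases lie between matrices and the tables constructed here.

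The first is the fitting of the three two-way marginals of a three-way table. This is a special case of our setting, with pairs as indices, so Proposition \ref{alg} applies. We have not realized the link in that form, and do not know whether the problem remains PosSLP-hard.

The second is GIS in which each entry takes part in only two constraints, but with unequal exponents that vary from entry to entry. There is then a minimizer whose support has at most one cycle in each component, while our link has two. It would be interesting to know whether this case is easier.

\end{document}
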